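# Heteroskedasticity-Robust Inference for the Debiased Lasso from Summary Statistics Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** Once raw records are erased, a batch of regression data is usually remembered only through $X^\top X$, $X^\top y$ and $y^\top y$. Heteroskedasticity-robust variances are fourth moments, so they appear to be lost. We show that in high dimension almost all of them can be recovered. We consider a linear model with $p$ well-conditioned sub-Gaussian covariates, $s$-sparse coefficients and precision matrix rows, and conditionally centered sub-Gaussian errors with an unknown bounded variance function. Given $T$ batches of size $n$, with $\log p\le n\le p$, $T\le p$ and $N=nT\gg(s\log p)^2$, a spectral method estimates the $p$ robust variances of the debiased lasso with average squared error $O\{\sqrt{\log p/(pT)}+(s\log p)^2/N\}$. It is consistent even for $T=1$. No method based on these summaries can beat the rate $(pT)^{-1/2}+N^{-1}$. If also $N\gg\log^7p$, a slower method recovers all but $O(s\log p+\log^3p)$ variances to any fixed accuracy from one pooled summary. For fixed $T$, such exceptions cannot be eliminated.

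*Key words and phrases:* Data removal, Heteroskedasticity, Lasso, Minimax rate, Summary statistics

## 1. Introduction

Retention rules often force an analyst to work without individual records. In the online-forgetting framework of Li, Wang and Cheng (2021), only the most recent data may influence an analysis. Guo, Zhang and Zhang (n.d.) brought high-dimensional inference into this framework. Their algorithm, dOnFL, keeps second-order summary statistics of the last $T$ batches. From these it computes confidence intervals based on the debiased lasso (Zhang and Zhang, 2014; van de Geer et al., 2014).

With homoskedastic Gaussian errors these summaries are sufficient for the regression parameters. The situation changes when the error variance depends on the covariates. The asymptotic variance of the $r$-th debiased coefficient is then $\omega_r/N$, where $N$ is the total sample size and
$$\omega_r=\mathbb E(z_r^2\epsilon^2),\qquad z=\Sigma^{-1}x,\qquad \Sigma=\mathbb E(xx^\top).\tag{1.1}$$
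This is the sandwich variance of White (1980). The homoskedastic formula $\mathbb E(z_r^2)\mathbb E(\epsilon^2)$ can be wrong by a constant factor for every $r$.

There are two standard ways to account for (1.1). One uses individual residuals, as Belloni, Chernozhukov and Hansen (2014) and Bühlmann and van de Geer (2015) do in high dimension. This requires the records, or fourth-order statistics saved before the records were erased. The other compares estimates across batches; see Ibragimov and Müller (2010), Chang, Kuchibhotla and Rinaldo (2023), and Singh and Shukla (2026). The resulting variance estimate has squared error of order $1/T$. It is inconsistent for a fixed window and unavailable for a single summary.

Genomic control (Devlin and Roeder, 1999) and the empirical null (Efron, 2004) instead pool test statistics across coordinates. LD score regression (Bulik-Sullivan et al., 2015) is closest in spirit to our method, since it relates squared test statistics to squared correlations. These methods calibrate tests by a common inflation factor, whereas the $\omega_r$ may all differ.

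We ask how much of $(\omega_1,\dots,\omega_p)$ the standard summaries retain. The contributions are as follows.

First, we show that a single second-order summary yields consistent estimates of almost all the $\omega_r$. We use the usual conditions for the debiased lasso: a well-conditioned sub-Gaussian design, conditionally centered sub-Gaussian errors, and coefficients and precision matrix rows with sparsity $s=o(\sqrt N/\log p)$. We need no model for the variance function and no independence among covariates. The key observation is that the *sampling noise* in the Gram matrix reveals which coordinates must have similar variances. To our knowledge, no earlier method estimates coordinate-specific sandwich variances consistently from a fixed number of such summaries.

Second, we find the optimal rate. For batch size $\log p\le n\le p$, window length $T\le p$ and bounded $s$, the minimax average squared error is $(pT)^{-1/2}+N^{-1}$ up to logarithmic factors. A polynomial-time spectral method attains it.

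Third, we bound the number of coordinates on which recovery fails. If $N\gg(s\log p)^2+\log^7p$, a quasi-polynomial search reaches any fixed accuracy on all but $O(s\log p+\log^3p)$ coordinates. Outside a set of this order, the intervals have nearly nominal coverage and nearly the length of intervals that know $\omega_r$. For fixed $T$, no method is consistent at a prescribed coordinate, so a guarantee of this kind must allow exceptions.

Section 1.1 fixes notation and Section 2 gives the algorithms. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. All proofs are in the Supplementary Materials at the end. The paper is theoretical and reports no experiments.

### 1.1 Notations

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The entrywise product is $A\circ B$, and $A^{\circ2}=A\circ A$. The moment and sub-Gaussian norms are $\|\cdot\|_{L^q}$ and $\|\cdot\|_{\psi_2}$. Positive constants $c,C$ may change between lines. They depend only on the constant $K$ in Assumption 1, and on $\alpha$ in statements about intervals.

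## 2. Robust Inference from Summary Statistics

### 2.1 Parameter Estimation and Bias-correction

The window contains $N=nT$ i.i.d. records
$$y_i=x_i^\top\beta_0+\epsilon_i,\qquad x_i\in\mathbb R^p,$$
divided into batches $I_1,\dots,I_T$ of size $n$. Batch $j$ has design $X^{(j)}$ and response $y^{(j)}$, and $X$ is the stacked design. We observe only
$$S^{(j)}=X^{(j)\top}X^{(j)},\qquad U^{(j)}=X^{(j)\top}y^{(j)},\qquad V^{(j)}=y^{(j)\top}y^{(j)},\qquad j\le T.\tag{2.1}$$
Put $\hat\Sigma^{(j)}=S^{(j)}/n$, $\hat\Sigma=N^{-1}\sum_jS^{(j)}$, $\bar U=N^{-1}\sum_jU^{(j)}$, $\Theta=\Sigma^{-1}$ and $\lambda=\sqrt{\log p/N}$. For a large constant $A_0$, let
$$\hat\beta\in\arg\min_\beta\Big\{\tfrac12\beta^\top\hat\Sigma\beta-\bar U^\top\beta+A_0\lambda\|\beta\|_1\Big\}.$$

Following Cai, Liu and Luo (2011), let the $r$-th column $\tilde\theta_r$ of $\tilde\Theta$ minimize $\|\theta\|_1$ subject to $\|\hat\Sigma\theta-e_r\|_\infty\le A_0\lambda$. Set it to zero if this is infeasible. As in Janková and van de Geer (2017), form
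$$\check\Theta=\tilde\Theta+\tilde\Theta^\top-\tilde\Theta^\top\hat\Sigma\tilde\Theta.$$
Obtain $\hat\Theta$ by setting to zero the entries of $\check\Theta$ of absolute value at most $A_0\lambda$. The debiased estimator is
$$\hat\beta_{de}=\hat\beta+\hat\Theta(\bar U-\hat\Sigma\hat\beta).$$
All ties, here and below, are broken by fixed rules.

### 2.2 Variance Estimation

Define
$$\hat g^{(j)}=n^{-1/2}\hat\Theta(U^{(j)}-S^{(j)}\hat\beta),\qquad \hat G^{(j)}=\sqrt n\,(\hat\Theta\hat\Sigma^{(j)}\hat\Theta-\hat\Theta),$$
$$Y=\frac1T\sum_j(\hat g^{(j)})^{\circ2}\in\mathbb R^p,\qquad \hat M=\frac1T\sum_j(\hat G^{(j)})^{\circ2}\in\mathbb R^{p\times p}.\tag{2.2}$$

To see why these help, take $T=1$. For most indices, $Y_r$ behaves like $\omega_r\chi^2_1$ and $\hat M_{rk}$ behaves like $M_{rk}\chi_1^2$, where $M_{rk}=\mathbb E(z_r^2z_k^2)$. No single entry is consistent. However, Cauchy–Schwarz gives
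$$(v^\top\omega)^2\le \mathbb E(\epsilon^4)\,v^\top Mv\quad\text{for all }v,\qquad\text{while}\quad \operatorname{tr}M=O(p).$$
Hence $\omega$ lies close to a leading eigenspace of $M$ of dimension much less than $p$, whatever the variance function is. We estimate this space from $\hat M$, as in spectral denoising (Chatterjee, 2015), and project $Y$ onto it.

> **Algorithm 1** (Spectral variance estimation)
>
> 1. Compute $Y$ and $\hat M$ from (2.2).
> 2. Let $d=\min\{\lceil\sqrt{pT}\rceil,N\}$. Let $\hat P$ project onto the eigenvectors of the $d$ largest eigenvalues of $\hat M$.
> 3. Output $\hat\omega$, the vector $\hat PY$ with entries clipped to $[0,p]$.

The second algorithm aims to make few large errors. It uses an accuracy $\eta\in(0,1)$, a large constant $A_1$, and a constant $\kappa\ge1$ bounding $\mathbb E\epsilon^4$ and every $\mathbb Ez_r^4$. Its last step adapts the minimum distance principle of Yatracos (1985).

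> **Algorithm 2** (Variance estimation with few exceptions)
>
> 1. Pool the window into one batch, so that $T=1$ and $n=N$. Compute $Y$ and $\hat M$.
> 2. Let $m=\lceil\eta^{-4}\log^2p\rceil$ and $L=\lceil\kappa^2/\eta^2\rceil$. Let $\mathcal A=\{\eta k/(\kappa m):k\in\mathbb Z^p,\ \|k\|_1\le Lm\}$.
> 3. Let $\mathcal F$ consist of the vectors $\hat Ma$, $a\in\mathcal A$, with entries clipped to $[0,\kappa]$.
> 4. Let $\mathcal B$ consist of the sets $\{r:f_r-f'_r>3A_1\eta\}$ with $f,f'\in\mathcal F$.
> 5. Output a minimizer $\hat\omega^\eta$ over $\mathcal F$ of
> $$\Psi(f)=\max_{B\in\mathcal B}\Big\{\Big|\sum_{r\in B}(Y_r-f_r)\Big|-A_1\eta|B|\Big\}.$$

**Remark 1.** Both outputs are functions of the summaries in the current window, so they carry no trace of removed batches. Given $\hat\beta$ and $\hat\Theta$, Algorithm 1 needs $O(T)$ matrix products and one eigendecomposition. Algorithm 2 takes $p^{O(\eta^{-6}\log^2p)}$ operations. Its purpose is to show what the summaries contain.

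### 2.3 Interval Estimation

With either variance estimator in the role of $\hat\omega$, the interval for $\beta_{0,r}$ is
$$\mathrm{CI}_r=\hat\beta_{de,r}\pm\Phi^{-1}(1-\alpha/2)\sqrt{\hat\omega_r/N}.\tag{2.3}$$
The *oracle interval* is (2.3) with the true $\omega_r$.

## 3. Theoretical Properties

Write $\sigma^2(x)=\mathbb E(\epsilon^2\mid x)$. Let $\mathcal P(K,s)$ be the class of laws satisfying the following assumption.

**Assumption 1.**

*(i) $\mathbb Ex=0$, $\|u^\top x\|_{\psi_2}\le K\|u\|_2$ for all $u$, and $\lambda_{\min}(\Sigma)\ge1/K$.*

*(ii) Almost surely, $\mathbb E(\epsilon\mid x)=0$, $\mathbb E\{\exp(\epsilon^2/K^2)\mid x\}\le2$ and $\sigma^2(x)\ge1/K$.*

*(iii) The vector $\beta_0$ and each row of $\Theta$ have at most $s$ nonzero entries.*

These conditions imply $c\le\omega_r\le C$. The tuning constants $A_0,A_1,\kappa$ are fixed, sufficiently large functions of $K$. Set
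$$\delta=\frac{s\log p}{\sqrt N},\qquad \rho=\sqrt{\frac{\log p}{pT}}+\delta^2 .$$

**Assumption 2.** *We have $\log p\le n$ and $T\le p$. Moreover, $p\ge C$ and $\delta\le c$ for a sufficiently large $C$ and a sufficiently small $c$.*

Let $\hat z_i=\hat\Theta x_i$. Consider the empirical fourth-moment matrix
$$M_N=\frac1N\sum_{i=1}^N\hat z_i^{\circ2}(\hat z_i^{\circ2})^\top,$$
whose formula involves the raw records. The next lemma shows that the summaries approximate it in spectral norm.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and $n\le p$. With probability at least $1-Cp^{-4}$,*
$$\|\hat M-M_N\|_2\le Cp\rho .$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $n\le p$. The output of Algorithm 1 satisfies*
$$\frac1p\,\mathbb E\|\hat\omega-\omega\|_2^2\le C\left\{\sqrt{\frac{\log p}{pT}}+\frac{(s\log p)^2}{N}\right\}.$$

**Theorem 2.** *Suppose Assumption 1 holds, $p\ge C$, $\eta\in(0,1)$ and $(s\log p)^2+\log^7p\le c\eta^{16}N$. Put $\ell=s\log p+\log^3p$. With probability at least $1-Cp^{-4}$, the output of Algorithm 2 satisfies*
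$$\#\{r:|\hat\omega^\eta_r-\omega_r|>C\eta\}\le C\eta^{-8}\ell .$$

**Corollary 1.** *Let $\pi_r=\mathbb P(\beta_{0,r}\in\mathrm{CI}_r)$.*

*(a) With Algorithm 1, under the conditions of Theorem 1, $p^{-1}\sum_r|\pi_r-(1-\alpha)|\le C\rho^{1/3}$.*

*(b) With Algorithm 2, under the conditions of Theorem 2, all but $C\eta^{-9}\ell$ indices $r$ have the following two properties. First, $|\pi_r-(1-\alpha)|\le C\eta$. Second, with probability at least $1-\eta$, the length of $\mathrm{CI}_r$ divided by the oracle length is within $C\eta$ of one.*

## 4. Lower Bounds

In this section $K$ exceeds an absolute constant and $s\ge1$. The infima range over all estimators based on (2.1), with no computational restriction.

**Theorem 3.** *If $3\le n\le p$ and $T\le p$, then*
$$\inf_{\hat\omega}\sup_{\mathcal P(K,s)}\frac1p\,\mathbb E\|\hat\omega-\omega\|_2^2\ge c\left(\frac1{\sqrt{pT}}+\frac1N\right).$$

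Theorem 1 is therefore optimal up to a factor $\sqrt{\log p}$ whenever $(s\log p)^2\sqrt{pT}\le N$. For bounded $s$, it is optimal up to a factor $\log^2p$ throughout its range.

**Remark 2.** The first term is proved on the following family, indexed by $\tau\in\{\pm1\}^p$ and $b\in(0,1/2]$. Let $\beta_0=0$, and give each record a latent uniform sign $\xi$. Given $\xi$, draw independently
$$x_r\sim\mathcal N\{0,(1-b\tau_r\xi)^{-1}\},\qquad \epsilon\sim\mathcal N\{0,(1-\xi/2)^{-1}\}.\tag{4.1}$$
Then $\Sigma=(1-b^2)^{-1}I$ and $\omega_r=\frac43(1-b^2)(1+b\tau_r/2)$.

On this family, with $b$ known, the raw averages $N^{-1}\sum_iz_{ir}^2y_i^2$ have risk $O(1/N)$. The term $(pT)^{-1/2}$ is thus a cost of summarizing. For $b=1/2$, each $\omega_r$ is $3/4$ or $5/4$ times its homoskedastic value, so no common inflation factor works when $\tau$ is balanced.

**Theorem 4.** *Fix $T$ and $k$, and let $n\to\infty$ with any $p=p_n\ge2k$. Then*
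$$\liminf_n\inf_{\hat\omega}\sup_{\mathcal P(K,s)}\mathbb P\big(\#\{r:|\hat\omega_r-\omega_r|\ge1/4\}\ge k\big)>0 .$$
*The same holds for the event $\{|\hat\omega_1-\omega_1|\ge1/4\}$.*

## 5. Conclusion

Under the sparsity and tail conditions above, second-order summaries retain almost all the information needed for coordinatewise robust intervals. They do so even though, for fixed $T$, no prescribed variance is consistently estimable over the whole model.

The guarantees do not identify the exceptional coordinates, which may include those of greatest interest. An analyst who knows a target in advance should store its fourth-order statistics or compare batches. We have not determined the exact order of the number of exceptions, or whether the bound of Theorem 2 is attainable in polynomial time. Extensions to misspecified means and dense precision matrices also remain open.

## References

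Bally, V. and L. Caramellino (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli 22*, 2442–2485.

Belloni, A., V. Chernozhukov, and C. Hansen (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies 81*, 608–650.

Bickel, P., Y. Ritov, and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics 37*, 1705–1732.

Bühlmann, P. and S. van de Geer (2015). High-dimensional inference in misspecified linear models. *Electronic Journal of Statistics 9*, 1449–1473.

Bulik-Sullivan, B. et al. (2015). LD Score regression distinguishes confounding from polygenicity in genome-wide association studies. *Nature Genetics 47*, 291–295.

Cai, T., W. Liu, and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association 106*, 594–607.

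Chang, W., A. Kuchibhotla, and A. Rinaldo (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Annals of Statistics 43*, 177–214.

Chen, R., A. Gittens, and J. Tropp (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference 1*, 2–20.

Devlin, B. and K. Roeder (1999). Genomic control for association studies. *Biometrics 55*, 997–1004.

Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *Journal of the American Statistical Association 99*, 96–104.

Frieze, A. and R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica 19*, 175–220.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics 97*, 1061–1083.

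Guo, X., X. Zhang, and H. Zhang (n.d.). Online-forgetting process for debiased-lasso using summary statistics. Manuscript.

Ibragimov, R. and U. Müller (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics 28*, 453–468.

Janková, J. and S. van de Geer (2017). Honest confidence regions and optimality in high-dimensional precision matrix estimation. *TEST 26*, 143–162.

Li, Y., C.-H. Wang, and G. Cheng (2021). Online forgetting process for linear regression models. In *AISTATS*, pp. 217–225.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Singh, R. and A. Shukla (2026). Scalable statistical inference in stochastic gradient descent. arXiv:2608.30845.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics 42*, 1166–1202.

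Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica 48*, 817–838.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics 13*, 768–774.

Zhang, C.-H. and S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B 76*, 217–242.

## Supplementary Materials

Throughout, $q=\lceil\log p\rceil$, $\Delta=\hat\Theta-\Theta$, $\theta_r=\Theta e_r$, $z_i=\Theta x_i$, and
$$g^{(j)}=n^{-1/2}\sum_{i\in I_j}\hat z_i\epsilon_i,\qquad \tilde\omega=\frac1N\sum_i\sigma^2(x_i)\hat z_i^{\circ2}.$$
The objects $\hat\Theta,\hat M,\hat P,\mathcal F,\mathcal B$ and $\tilde\omega$ depend on the data only through $X$.

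We use standard sub-Gaussian, Bernstein and Hanson–Wright bounds (Vershynin, 2018). We also use Schur's inequalities: $\|A\circ B\|_2\le\|A\|_2\|B\|_2$, and $\|A\circ B\|_2\le\|A\|_2\max_rB_{rr}$ for $B\succeq0$.

### S.1 Preliminary Estimates

**Lemma S.1.** *Under Assumptions 1 and 2 there are events $\mathcal E\subset\mathcal E_X$, with $\mathcal E_X$ determined by $X$ and $\mathbb P(\mathcal E)\ge1-Cp^{-4}$, such that (a)–(c) hold on $\mathcal E_X$ and (d) holds on $\mathcal E$.*

*(a) $\Delta$ is symmetric, vanishes outside the support of $\Theta$, and has $\|\Delta\|_{\max}\le C\lambda$.*

*(b) For $\Gamma,\Gamma'\in\{I,\Theta,\hat\Theta\}$ and all $j$,*
$$\|\Gamma(\hat\Sigma-\Sigma)\Gamma'\|_{\max}\le C\lambda,\qquad \|\Gamma(\hat\Sigma^{(j)}-\Sigma)\Gamma'\|_{\max}\le C\sqrt{\log p/n}.$$

*(c) $\|\tilde\omega-\omega\|_\infty\le C\delta$.*

*(d) $\|X^\top\epsilon\|_\infty\le CN\lambda$, $\|\hat\beta-\beta_0\|_1\le Cs\lambda$ and $\|\hat\beta-\beta_0\|_2\le C\sqrt s\lambda$.*

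*Proof.* Bernstein's inequality and a union bound give (b) for $\Gamma,\Gamma'\in\{I,\Theta\}$, and also $\max_r|N^{-1}\sum_i\sigma^2(x_i)z_{ir}^2-\omega_r|\le C\lambda$. These bounds define $\mathcal E_X$. Adding the Bernstein bound on $X^\top\epsilon$ defines $\mathcal E$. Choose $A_0$ at least twice the constants in these bounds.

Let $v$ be $v_r=\tilde\theta_r-\theta_r$ on $\mathcal E_X$, or $\hat\beta-\beta_0$ on $\mathcal E$. The usual basic inequalities (Bickel, Ritov and Tsybakov, 2009) give $\|v\|_1\le4\sqrt s\|v\|_2$ and $\|\hat\Sigma v\|_\infty\le2A_0\lambda$. Since $s\lambda\le\delta$ is small,
$$\|v\|_2^2/(2K)\le v^\top\Sigma v-C\lambda\|v\|_1^2\le v^\top\hat\Sigma v\le2A_0\lambda\|v\|_1 .$$
Thus $\|v\|_2\le C\sqrt s\lambda$ and $\|v\|_1\le Cs\lambda$, which proves (d). Next,
$$\check\Theta_{rk}-\Theta_{rk}=-\theta_r^\top(\hat\Sigma-\Sigma)\theta_k+v_k^\top(e_r-\hat\Sigma\theta_r)+v_r^\top(e_k-\hat\Sigma\tilde\theta_k).$$
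This is at most $A_0\lambda/2+Cs\lambda^2\le A_0\lambda$ in absolute value, so thresholding gives (a).

Each row of $\Delta$ now has $\ell_1$ norm at most $Cs\lambda\le C$, which extends (b) to $\hat\Theta$. Finally, $N^{-1}\sum_i(\hat z_{ir}-z_{ir})^2\le C(s\lambda)^2$, and Cauchy–Schwarz gives (c). ∎

We record some consequences. On $\mathcal E_X$, we have $\|\Delta\|_2\le Cs\lambda$ and $\|\hat\Theta\|_2\le C$, and the rows of $\Delta$ have Euclidean norm at most $C\sqrt s\lambda$. The diagonals of $\hat\Theta\hat\Sigma^{(j)}\hat\Theta$ and $\hat\Theta\hat\Sigma\hat\Theta$ are bounded by $C$. Moreover,
$$\hat G^{(j)}=\sqrt n\,\hat\Theta(\hat\Sigma^{(j)}-\Sigma)\hat\Theta+R,\qquad R=\sqrt n(\Delta+\Delta\Sigma\Delta),\tag{S.1}$$
where the symmetric matrix $R$ satisfies
$$\sum_kR_{rk}^2\le Cns\lambda^2,\qquad \sum_k|R_{rk}|\le C\sqrt n\,(s\lambda+\sqrt p\,s^{3/2}\lambda^2).\tag{S.2}$$
Put $u=\sqrt n\hat\Theta\Sigma(\beta_0-\hat\beta)$ and $h^{(j)}=\sqrt n\hat\Theta(\hat\Sigma^{(j)}-\Sigma)(\beta_0-\hat\beta)$. On $\mathcal E$,
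$$\hat g^{(j)}=g^{(j)}+u+h^{(j)},\qquad \|u\|_2^2\le Cs\log p/T,\qquad \|h^{(j)}\|_\infty\le C\delta.\tag{S.3}$$

### S.2 Proof of Lemma 1

Write $Z_i=x_ix_i^\top-\Sigma$.

**Lemma S.2.** *Under the conditions of Lemma 1, let $\Gamma_1,\dots,\Gamma_4$ be nonrandom $p\times p$ matrices of spectral norm at most $C$, and let*
$$W=\sum_j\sum_{i\ne i'\in I_j}(\Gamma_1Z_i\Gamma_2^\top)\circ(\Gamma_3Z_{i'}\Gamma_4^\top).$$
*With probability at least $1-p^{-8}$, $\|W\|_2\le C(\sqrt{Nnp\log p}+p\log^2p)$.*

*Proof.* By Markov's inequality it suffices to prove this bound for the $L^q$ norm. Let $W_J$ keep the terms with $i\in J$ and $i'\notin J$. Then $W$ is four times the average of $W_J$ over all $J\subset\{1,\dots,N\}$, so it suffices to treat a fixed $J$.

Condition on the records outside $J$, and put $B_j=\sum_{i'\in I_j\setminus J}\Gamma_3Z_{i'}\Gamma_4^\top$. Then $W_J$ is the sum of the independent centered matrices $W_i=(\Gamma_1Z_i\Gamma_2^\top)\circ B_j$, for $i\in I_j\cap J$. Theorem A.1 of Chen, Gittens and Tropp (2012), after symmetrization and dilation, gives for such a sum
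$$\big\|\,\|W_J\|_2\big\|_{L^q}\le C\sqrt{\nu\log p}+C\log p\,\big\|\max_i\|W_i\|_2\big\|_{L^q},\tag{S.4}$$
where $\nu=\max\{\|\sum_i\mathbb EW_iW_i^\top\|_2,\|\sum_i\mathbb EW_i^\top W_i\|_2\}$. All expectations here are conditional.

Each column of $\Gamma_1Z_i\Gamma_2^\top$ has covariance matrix at most $CI$, because linear forms of $x_i$ have bounded fourth moments. Summing over columns,
$$\mathbb EW_iW_i^\top\preceq C\sum_k\operatorname{diag}(B_je_k)^2 .$$
The same argument applies to rows. Hence $\nu\le CN\mu^2$, where $\mu$ is the largest Euclidean norm of a row or column of any $B_j$.

Also, $W_i$ is the centered version of $\operatorname{diag}(\Gamma_1x_i)B_j\operatorname{diag}(\Gamma_2x_i)$. Since $N\le p^2$, sub-Gaussian maximal bounds show that the last norm in (S.4) is at most $C\log p\,\max_j\|B_j\|_2$.

It remains to remove the conditioning. Let $\chi=\max_j\|X^{(j)}\|_2$. Let $\chi'$ be the largest Euclidean norm of a column of any $X^{(j)}\Gamma_3^\top$ or $X^{(j)}\Gamma_4^\top$. Then $\mu\le C(\chi\chi'+n)$ and $\|B_j\|_2\le C(\chi^2+n)$. Because $\log p\le n\le p$ and $T\le p$, we have $\|\chi\|_{L^{2q}}\le C\sqrt p$ and $\|\chi'\|_{L^{2q}}\le C\sqrt n$. Substituting in (S.4) proves the claim. ∎

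We now prove Lemma 1, working on $\mathcal E_X$. Put $\hat Z_i=\hat\Theta Z_i\hat\Theta$ and $\bar G=\sqrt n\hat\Theta(\hat\Sigma-\Sigma)\hat\Theta$. By (S.1),
$$\hat M=\frac1N\sum_i\hat Z_i^{\circ2}+\frac1N\sum_j\sum_{i\ne i'\in I_j}\hat Z_i\circ\hat Z_{i'}+(2R\circ\bar G+R^{\circ2}).$$

*First term.* With $Q=\hat\Theta\Sigma\hat\Theta$, it equals $M_N-2Q\circ(\hat\Theta\hat\Sigma\hat\Theta)+Q^{\circ2}$. By Schur's inequalities it is within $C\le Cp\rho$ of $M_N$ in spectral norm.

*Second term.* Here we must handle the dependence of $\hat\Theta$ on $X$. The support of $\Theta$ is a bipartite graph of maximum degree at most $s$. By König's edge-coloring theorem it splits into $s$ matchings, with nonrandom zero-one matrices $\Pi_1,\dots,\Pi_s$. Lemma S.1(a) then gives
$$\hat\Theta=\sum_{t=0}^sD_t\Pi_t,\qquad \Pi_0=\Theta,\quad D_0=I,$$
where the $D_t$ are diagonal and $\sum_t\|D_t\|_2\le1+Cs\lambda\le C$.

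Diagonal factors can be pulled out of an entrywise product. The second term is therefore
$$N^{-1}\sum_{t_1,\dots,t_4}D_{t_1}D_{t_3}\,W(\Pi_{t_1},\dots,\Pi_{t_4})\,D_{t_2}D_{t_4},$$
with $W$ as in Lemma S.2. Take a union bound over the $(s+1)^4$ index choices. With probability at least $1-Cp^{-4}$, the norm of this term is at most $C\{\sqrt{p\log p/T}+p\log^2p/N\}\le Cp\rho$.

*Third term.* The spectral norm of a symmetric matrix is at most its largest absolute row sum. By (S.2) and $\|\bar G\|_{\max}\le C\sqrt n\lambda$, this term has norm at most
$$Cns\lambda^2+Cn\sqrt p\,(s\lambda^2)^{3/2}\le Cp\delta^2 .$$
The last step uses $n\le p$ and $n\le\sqrt{pN}$. ∎

### S.3 Proof of Theorem 1

Intersect $\mathcal E_X$ and $\mathcal E$ with the event of Lemma 1, which is determined by $X$. Because of the clipping, $\mathcal E^c$ contributes at most $Cp^{-2}\le C\rho$ to the average risk. Put $Y^0=T^{-1}\sum_j(g^{(j)})^{\circ2}$, so that $\mathbb E(Y^0\mid X)=\tilde\omega$. Then
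$$\|\hat\omega-\omega\|_2\le\|(I-\hat P)\tilde\omega\|_2+\|\hat P(Y^0-\tilde\omega)\|_2+\|Y-Y^0\|_2+\|\tilde\omega-\omega\|_2 .$$
We show that each term has second moment at most $Cp\rho$ on $\mathcal E$. For the last term this follows from Lemma S.1(c).

On $\mathcal E_X$ we have $|\hat z_{ir}|\le|z_{ir}|+C\lambda\sum_{k:\Theta_{rk}\ne0}|x_{ik}|$. The right side has bounded fourth moment, so
$$\mathbb E(1_{\mathcal E_X}\operatorname{tr}M_N)\le Cp.\tag{S.5}$$

*Approximation error.* Let $v$ be a unit vector in the range of $I-\hat P$. Cauchy–Schwarz, Lemma 1 and Weyl's inequality give
$$(v^\top\tilde\omega)^2\le Cv^\top M_Nv\le C\{\lambda_{d+1}(M_N)+p\rho\}\le C(\operatorname{tr}M_N/d+p\rho),$$
where $\lambda_{d+1}$ denotes the $(d+1)$-th largest eigenvalue. Maximize over $v$, and use (S.5) and $1/d\le\rho$.

*Noise.* Given $X$,
$$v^\top Y^0=\frac1N\sum_j\sum_{i,i'\in I_j}\epsilon_i\epsilon_{i'}\,v^\top(\hat z_i\circ\hat z_{i'})$$
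is a quadratic form in independent centered variables with bounded fourth moments. Its variance is at most $C$ times the sum of its squared coefficients. That sum is $v^\top\Lambda v$, where
$$\Lambda=\frac1{N^2}\sum_j(\hat\Theta S^{(j)}\hat\Theta)^{\circ2}=\frac{\hat M}N+\frac{2\hat\Theta\circ(\hat\Theta\hat\Sigma\hat\Theta)-\hat\Theta^{\circ2}}T\preceq\frac{M_N}N+C\Big(\frac{p\rho}N+\frac1T\Big)I .$$
Since $\hat P$ is determined by $X$ and has rank $d$,
$$\mathbb E\{\|\hat P(Y^0-\tilde\omega)\|_2^2\mid X\}\le C\Big(\frac{\operatorname{tr}M_N}N+\frac{dp\rho}N+\frac dT\Big).$$
Now use (S.5), $d\le N$ and $d/T\le2\sqrt{p/T}$.

*Error from $\hat\beta$.* By (S.3) and convexity, on $\mathcal E$,
$$\|Y-Y^0\|_2^2\le\frac CT\sum_j\Big\{\frac{s\log p}T\|g^{(j)}\|_\infty^2+\delta^2\|g^{(j)}\|_2^2+\Big(\frac{s\log p}T\Big)^2+p\delta^4\Big\}.$$
Given $X$ in $\mathcal E_X$, each $g_r^{(j)}$ has sub-Gaussian norm at most $C$. The conditional means of $\|g^{(j)}\|_\infty^2$ and $\|g^{(j)}\|_2^2$ are thus at most $C\log p$ and $Cp$. As $1/T\le p/N$, the right side has conditional mean at most $Cp\delta^2$. ∎

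### S.4 Proof of Theorem 2

Here $T=1$ and $n=N$, and we drop the batch index. Assumption 2 holds and $\delta\le\eta^8$.

*Step 1: a sparse population approximation.* We use an energy decrement argument, as in Frieze and Kannan (1999). For $a\in\mathbb R^p$ put $w_a=\sigma^2(x)-\sum_ka_kz_k^2$, so that $\mathbb E(z_r^2w_a)=\omega_r-(Ma)_r$.

Start from $a=0$. If at least $2m$ of these residuals exceed $\eta$ in absolute value, choose a set $B$ of $m$ of them with a common sign. Add $\eta1_B/(\kappa m)$ to $a$ with that sign. Since $\mathbb E(m^{-1}\sum_{r\in B}z_r^2)^2\le\kappa$, this lowers $\mathbb Ew_a^2$ by at least $2\eta^2/\kappa-\eta^2/\kappa$.

Initially $\mathbb Ew_0^2\le\kappa$, so the process stops within $L$ steps. We obtain a nonrandom $a\in\mathcal A$ such that $|(Ma)_r-\omega_r|\le\eta$ for all but $2m$ indices, and
$$\|a\|_1\le C/\eta,\qquad\|a\|_\infty\le C/(\eta m),\qquad\|a\|_2\le C\eta/\log p .$$

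*Step 2: replacing $M$ by $\hat M$.* Let $G=\sqrt N\Theta(\hat\Sigma-\Sigma)\Theta$. Fix $r$ and put $\zeta_i=z_{ir}z_i-\theta_r$. Then
$$(G^{\circ2}a)_r=\frac1N\sum_{i,i'}\zeta_i^\top\operatorname{diag}(a)\zeta_{i'} .$$
Its mean is $(Ma)_r-\sum_ka_k\Theta_{rk}^2$, and the last sum is at most $C\|a\|_\infty\le C\eta$ in absolute value.

Each variable $\zeta_i^\top\operatorname{diag}(a)\zeta_i$ has $L^q$ norm at most $Cq^2\|a\|_1$. By symmetrization and Khintchine's inequality, their centered average has $L^q$ norm at most $Cq^{5/2}\|a\|_1/\sqrt N\le C\eta$.

For the terms with $i\ne i'$, decouple as in Lemma S.2. The vectors $\zeta_i$ are centered and sub-exponential, and $q\le N$. Hence
$$\Big\|N^{-1/2}\sum_{i\in J}v^\top\zeta_i\Big\|_{L^q}\le C\sqrt q\,\|v\|_2\quad\text{for all fixed }v\text{ and }J.$$
Apply this conditionally with $v=\operatorname{diag}(a)N^{-1/2}\sum_{i'\notin J}\zeta_{i'}$. Then apply it to each coordinate of $v$ and use Minkowski's inequality. The resulting $L^q$ bound is $Cq\|a\|_2\le C\eta$.

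The same argument applies to the vector $|a|$. By Markov's inequality and a union bound, with probability at least $1-Cp^{-4}$, for all $r$,
$$|(G^{\circ2}a)_r-(Ma)_r|\le C\eta,\qquad \sum_k|a_k|G_{rk}^2\le C/\eta .$$

On $\mathcal E_X$, (S.1) and Lemma S.1 give $\|\hat G-G-R\|_{\max}\le C\delta$. We use the elementary inequality
$$|(g+e)^2-g^2|\le tg^2+2e^2/t,\qquad0<t\le1.\tag{S.6}$$
With $t=\eta^2$ it yields
$$|(\hat Ma)_r-(Ma)_r|\le C\eta+C\eta^{-2}\sum_k|a_k|R_{rk}^2 .$$
By (S.2), $\sum_r\sum_k|a_k|R_{rk}^2\le Cs\log p/\eta$. The inner sum therefore exceeds $\eta^3$ for at most $C\eta^{-4}s\log p$ indices $r$.

Let $f^*\in\mathcal F$ be the clipped version of $\hat Ma$. We have shown that $|f_r^*-\omega_r|\le C\eta$ for all but $C\eta^{-4}\ell$ indices. At the remaining indices, $|f_r^*-\omega_r|\le\kappa$.

*Step 3: selection.* Condition on $X$ in $\mathcal E_X$. The family $\mathcal B$ is then fixed and has at most $(2p+1)^{2Lm}$ members. Set
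$$t=2Lm\log(2p+1)+4\log p\le C\eta^{-6}\log^3p .$$

For $B\in\mathcal B$, write $\sum_{r\in B}g_r^2=\epsilon^\top Q_B\epsilon$. The matrix $Q_B\succeq0$ has the same nonzero eigenvalues as $(\hat\Theta\hat\Sigma\hat\Theta)_{BB}$. Lemma S.1(b) gives $\operatorname{tr}Q_B\le C|B|$ and $\|Q_B\|_2\le C(1+|B|\lambda)$. By the Hanson–Wright inequality, with probability at least $1-2p^{-4}$, every $B\in\mathcal B$ satisfies
$$\Big|\sum_{r\in B}(g_r^2-\tilde\omega_r)\Big|\le C\big(\sqrt{t\|Q_B\|_2\operatorname{tr}Q_B}+t\|Q_B\|_2\big)\le C\eta|B|+Ct/\eta .$$
The last step uses $t\lambda\le C\eta^2$, which follows from $\log^7p\le\eta^{16}N$.

On $\mathcal E$, (S.3) and (S.6) give
$$\sum_{r\in B}|Y_r-g_r^2|\le\eta\sum_{r\in B}g_r^2+C\eta^{-1}(s\log p+\delta^2|B|).$$
Combining these bounds with Lemma S.1(c) and Step 2,
$$\Big|\sum_{r\in B}(Y_r-f^*_r)\Big|\le C\eta|B|+C\eta^{-7}\ell\qquad\text{for all }B\in\mathcal B.$$
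This $C$ does not depend on $A_1$. Taking $A_1\ge C$ gives $\Psi(\hat\omega^\eta)\le\Psi(f^*)\le C\eta^{-7}\ell$.

Finally, let $B$ be either $\{r:\hat\omega_r^\eta-f_r^*>3A_1\eta\}$ or $\{r:f_r^*-\hat\omega_r^\eta>3A_1\eta\}$. Both sets lie in $\mathcal B$, so
$$3A_1\eta|B|\le\Big|\sum_{r\in B}(\hat\omega_r^\eta-f_r^*)\Big|\le2A_1\eta|B|+2\Psi(f^*).$$
Thus $|B|\le C\eta^{-8}\ell$. Together with Step 2 this proves the theorem. ∎

### S.5 Proof of Corollary 1

We have
$$\sqrt N(\hat\beta_{de}-\beta_0)=N^{-1/2}\sum_iz_i\epsilon_i+N^{-1/2}\Delta X^\top\epsilon+\sqrt N\{\hat\Theta(\hat\Sigma-\Sigma)+\Delta\Sigma\}(\beta_0-\hat\beta).$$
On $\mathcal E$, the last two terms have sup norm at most $C\sqrt Ns\lambda^2=C\delta$. The variable $z_{ir}\epsilon_i$ is centered, with variance $\omega_r\ge c$ and bounded third moment. The Berry–Esseen theorem gives, for every $t>0$,
$$|\pi_r-(1-\alpha)|\le C(t+\delta+p^{-4})+\mathbb P(|\hat\omega_r-\omega_r|>t).$$

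For (a), average over $r$, apply Markov's inequality and Theorem 1, and take $t=\rho^{1/3}$.

For (b), we may assume $\eta\ge1/p$, since otherwise the claim is vacuous. Theorem 2 gives $\sum_r\mathbb P(|\hat\omega^\eta_r-\omega_r|>C\eta)\le C\eta^{-8}\ell$. At most $C\eta^{-9}\ell$ of these probabilities exceed $\eta$. At every other index both claims follow, with $t=C\eta$. ∎

### S.6 Proof of Theorem 3

For the term $1/N$, take $x\sim\mathcal N(0,I)$, $\beta_0=0$, and independent Gaussian errors of variance $1$ or $1+N^{-1/2}$. The two laws of the full data have bounded Kullback–Leibler divergence, and every $\omega_r$ differs by $N^{-1/2}$. The two-point bound gives $c/N$.

For the other term, use (4.1) with $b^2=c_0(pT)^{-1/2}$ and a small constant $c_0$.

*Step 1: a more informative experiment.* Multiply the data matrix $(y^{(j)},X^{(j)})$ of one batch on the left by an independent, unobserved, Haar-distributed $O\in SO(n)$. Call the resulting columns $\mathcal D=(v_0,\dots,v_p)$. They determine the summaries, so it suffices to prove the bound for $T$ independent copies of $\mathcal D$.

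Let $\xi=(\xi_1,\dots,\xi_n)$ collect the latent signs, and put $H=O\operatorname{diag}(\xi)O^\top$. Given $H$, the columns are independent, with
$$v_r\sim\mathcal N\{0,(I-b_rH)^{-1}\},\qquad b_0=1/2,\qquad b_r=b\tau_r\ \ (r\ge1).$$
Let $P_\tau$ be the law of $\mathcal D$, let $f$ be its density, and put $\bar H=\mathbb E(H\mid\mathcal D)$.

*Step 2: the data reveal little about $H$.* Fix $\xi$, with average $\bar\xi$. Then $\mathbb E(H\mid\xi)=\bar\xi I$. For $\|A\|_F=1$, the map $O\mapsto\operatorname{tr}(AH)$ is 2-Lipschitz in Frobenius norm. Concentration on $SO(n)$ (Meckes, 2019, Chapter 5) gives
$$\log\mathbb E\big[\exp\{t\operatorname{tr}A(H-\bar\xi I)\}\mid\xi\big]\le Ct^2/n\qquad\text{for all }t.$$
Apply the variational formula for relative entropy to the conditional law of $O$, and optimize over $t$ and $A$. This gives
$$\|\mathbb E(H\mid\mathcal D,\xi)-\bar\xi I\|_F^2\le\frac Cn\,\mathrm{KL}(P_{O\mid\mathcal D,\xi}\,\|\,P_O).$$

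The mean of this divergence is the conditional mutual information of $O$ and $\mathcal D$ given $\xi$. It is at most
$$\sum_{r=0}^p\mathbb E\,\mathrm{KL}\big(\mathcal N\{0,(I-b_rH)^{-1}\}\,\|\,\mathcal N(0,I)\big)\le Cn(1+pb^2).$$
Since $\mathbb E\|\bar\xi I\|_F^2=1$, Jensen's inequality yields
$$\mathbb E\|\bar H\|_F^2\le C(1+pb^2).\tag{S.7}$$

*Step 3: most columns are nearly standard Gaussian given the rest.* For $r\ge1$, let $Q_{\tau,r}$ be the law obtained by replacing $v_r$ with an independent $\mathcal N(0,I)$ vector. It does not depend on $\tau_r$.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{KL}(\mu\|\gamma)\le\frac12\mathbb E_\mu\|\nabla\log(d\mu/d\gamma)\|_2^2$ for the standard Gaussian law $\gamma$. Differentiating the mixture density gives $\nabla_{v_r}\log f=-v_r+b_r\bar Hv_r$. Applying the inequality conditionally on the other columns,
$$\sum_{r=1}^p\mathrm{KL}(P_\tau\|Q_{\tau,r})\le\frac{b^2}2\sum_{r=1}^p\mathbb E\|\bar Hv_r\|_2^2\le\frac{b^2}2\,\mathbb E\big(\|\bar H\|_F^2\|X^{(j)}\|_2^2\big).$$
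We have $\|\bar H\|_F^2\le n\le p$ and $\mathbb E(\|X^{(j)}\|_2^2-Cp)_+\le C$. By (S.7), the last display is therefore at most $Cpb^2(1+pb^2)$. For $T\le p$ batches,
$$\frac1p\sum_r\mathrm{KL}(P_\tau^{\otimes T}\|Q_{\tau,r}^{\otimes T})\le CTb^2(1+pb^2)\le C(c_0+c_0^2).$$

*Step 4: testing each sign.* Let $\tau^r$ be $\tau$ with its $r$-th sign flipped. Compare both $P_\tau^{\otimes T}$ and $P_{\tau^r}^{\otimes T}$ with $Q_{\tau,r}^{\otimes T}$. By Pinsker's and Jensen's inequalities, their total variation distance $\mathrm{TV}_{\tau,r}$ has average at most $1/2$ over $\tau$ and $r$ when $c_0$ is small.

The values of $\omega_r$ under $\tau$ and $\tau^r$ differ by $\frac43(1-b^2)b\ge b$. The two mean squared errors at coordinate $r$ therefore sum to at least $(b^2/4)(1-\mathrm{TV}_{\tau,r})$. Averaging over $\tau$ and $r$ bounds the maximal risk below by $b^2/16$. ∎

### S.7 Proof of Theorem 4

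Let $\xi$ be a uniform sign, and let $g_0,\dots,g_p$ be independent standard Gaussian variables, independent of $\xi$. Define laws $P_+$ and $P_-$ by $\beta_0=0$ and
$$x_r=g_r\sqrt{1+\xi/2}\ \ (r\le2k),\qquad x_r=g_r\ \ (r>2k),\qquad\epsilon=g_0\sqrt{1\pm\xi/2}.$$
Both laws lie in $\mathcal P(K,1)$, and $(x,y)$ has identity covariance under both. For $r\le2k$, we have $\omega_r=1\pm1/4$.

Let $W_n$ be the Gram matrix of the first $2k$ covariates and the response in one batch. The other columns are independent and rotation invariant. The conditional law of the whole batch summary given $W_n$ is thus the same under $P_+$ and $P_-$.

The matrix $W_n$ is a sum of i.i.d. terms in a space of fixed dimension. The law of $W_{2k+1}$ is absolutely continuous with respect to a nonsingular Wishart law, so it has a density. In particular, the summands have nonsingular covariance.

Prokhorov's theorem states that the central limit theorem holds in total variation whenever some partial sum has a density; see Bally and Caramellino (2016) for the multivariate form. Hence $n^{-1/2}(W_n-nI)$ converges in total variation to a nondegenerate Gaussian law under each of $P_\pm$. Since $T$ is fixed, the total variation distance between the two laws of (2.1) tends to a limit $1-c_{T,k}<1$.

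For any estimate and each $r\le2k$, the value $\hat\omega_r$ is at distance at least $1/4$ from one of $3/4$ and $5/4$. The estimate therefore makes at least $k$ such errors with respect to one of the two laws. The two error probabilities sum to at least $c_{T,k}-o(1)$. The same argument applied to $r=1$ alone proves the second claim. ∎
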